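# From Detection to Localization of Anomalies in Bounded-Degree Power Grids: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A few phasor measurements can show that a transmission line has failed without showing which one. This paper determines how many further measurements are needed to find it, in the worst case over bounded-degree grids and up to polylogarithmic factors. The setting is the DC power flow model with Gaussian injection noise, exact angle readings, and a bounded number of anomalous lines of polynomially bounded strength. Suppose that a set $S$ of buses detects each connected part of the anomaly at $\lambda$ times the noise level. Suppose also that $\lambda$ and the nonzero power mismatches exceed a threshold polylogarithmic in the number $N$ of buses. We give a sequential strategy that finds the affected buses with $|S|+\tilde O(1+\sqrt N/\lambda)$ measurements, for every bounded-degree topology and all positive reactances. Under white noise, both terms are needed. For single-line events with fixed signatures, every sufficiently reliable strategy must pay for a detecting set, at a logarithmically smaller margin. There are also grids in which two buses detect each tie-line outage, while localizing it takes $\Omega(\sqrt N/(\lambda\log N))$ measurements.

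## 1 Introduction

When a line trips or its reactance changes, voltage angles move throughout the grid. An operator can therefore notice the event from a distance. Distant readings, however, look much alike for many different lines, and random load fluctuations mask the differences. The operator must collect more readings, and would like to collect as few as possible.

Earlier studies of this task fall into two groups. In the first, the monitored buses are chosen before any post-event reading is seen. Outages are then identified by signature matching [2], sparse recovery [3], or change detection [4]. The buses are selected by combinatorial optimization, regression, or coverage heuristics [5]–[7]. For instance, Zhao, Goldsmith and Poor [5] find numerically that about a third of the buses suffice in small IEEE systems.

In the second group, each reading guides the choice of the next bus. Heydari and Tajer [1] posed the problem of minimizing the number of such readings subject to an error constraint. They proposed a rule that explores the neighbors of strongly deviating buses. Their optimality theorem, like the related theory in [8], concerns two hypotheses and vanishing error probability. For localization among many lines their evidence is numerical. It leaves open how the number of readings scales with the grid, and how much adaptivity can save.

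General results on adaptive search do not settle these questions. Adaptive compressed sensing [9], [10] lets the designer choose the measurement vectors, whereas here the network dictates them. Binary search in graphs [11] assumes that a query points toward the target. Aldous's square-root algorithm [12] finds a local extremum, but injection noise can create many local extrema unrelated to the anomaly. The noise is also strongly correlated across buses, and it cannot be averaged out within one snapshot.

This paper reduces sequential localization to static detection. If a set $S$ detects an anomaly with a sufficiently large margin $\lambda$, then on any bounded-degree grid $\tilde O(1+\sqrt N/\lambda)$ further readings localize it. Theorem 2 gives the precise conditions. It requires no planarity, expansion, or bound on the condition number. Theorem 3 shows that the cost of detection cannot be avoided for single-line events with fixed signatures. Theorem 4 shows that the additive term is optimal in the worst case, up to polylogarithmic factors. On a ring with strong anomalies, adaptivity lowers the cost from $N$ readings to $O(\log^5N)$. We know of no earlier sublinear bound on the additional cost of localization for general bounded-degree grids.

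The main technical result, Theorem 1, breaks a grid-wide balance equation into identities that each involve few buses and that together carry little noise. Its proof adapts the contact-point argument of the discrete Alexandrov–Bakelman–Pucci estimate [13]. It also uses adaptive subspace sampling [14] and the elimination sets of [15]. The strategy itself is a halving algorithm [16]. Sections 2 and 3 set up the problem, Section 4 presents the decision rules, and Section 5 studies their limits.

## 2 Preliminaries

### 2.1 Background on Kron Reduction

The grid is a connected simple graph on a set $\mathcal B$ of $N\ge3$ buses, with maximum degree $d$. Line $av$ has reactance $x_{av}>0$ and weight $c_{av}=1/x_{av}$. We write $\mathcal N[v]$ for $v$ together with its neighbors, and likewise for sets. Norms are Euclidean unless marked, and $C$ denotes absolute constants.

The Laplacian is $(\mathcal Lg)(a)=\sum_v c_{av}(g(a)-g(v))$. A function $g$ is *harmonic off* $V$ if $\mathcal Lg$ vanishes outside $V$. For $a\in V$, let $\phi^V_a$ be the function that is harmonic off $V$, equals $1$ at $a$, and vanishes on $V\setminus\{a\}$. These functions are nonnegative and sum to one, so

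$$\sum_{a\in V}\|\phi_a^V\|^2\le N. \tag{1}$$

The Kron reduction [17] is the network on $V$ with the symmetric nonnegative weights $c^V_{av}=-(\mathcal L\phi^V_v)(a)$ for $a\ne v$, and $c^V_{aa}=0$. Since $\mathcal L$ is symmetric, every function $g$ satisfies

$$\sum_{v\in V}c^V_{av}\,(g(a)-g(v))=\langle\phi^V_a,\mathcal Lg\rangle,\qquad a\in V. \tag{2}$$

The right side equals $(\mathcal Lg)(a)$ when $g$ is harmonic off $V$. If $\mathcal N[a]\subseteq V$, then $c^V_{av}=c_{av}$.

### 2.2 Measurement Model

We use the DC model of [1], [3]. A reference bus $o$ has angle zero. Vectors are indexed by $\mathcal B\setminus\{o\}$ and are identified with functions that vanish at $o$. The unit vectors are $e_v$, with $e_o=0$, and $H$ is the reduced Laplacian.

The nominal angles satisfy $H\bar\theta=\bar p$. An event changes the weights of a set $R$ of lines from $c_{av}$ to $c'_{av}\ge 0$ and leaves the grid connected. The injections become $\bar p+n$, where $n$ is centered Gaussian with covariance $\Sigma$. Units are chosen so that $\Sigma\preceq I$. The post-event angles $\theta$ then satisfy

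$$y:=H(\theta-\bar\theta)=b+n,\qquad b=\sum_{av\in R}s_{av}(e_a-e_v),\qquad s_{av}=(c_{av}-c'_{av})(\theta_a-\theta_v). \tag{3}$$

We call $b$ the *mismatch*. In this *physical model*, $b$ depends on $n$. In the *fixed-signature model*, each event has a deterministic $b$. Our upper bound permits any dependence of $b$ on $n$ and so covers both.

As in [1], measuring bus $v$ returns $\theta_v$ exactly. Every measured set contains $o$. Measuring $S$ is equivalent to observing $P_Sy$, where $P_S$ is the orthogonal projection onto $\operatorname{span}\{H^{-1}e_a:a\in S\}$. This span consists of the vectors that are harmonic off $S$.

### 2.3 Anomalous Events

Fix integers $\eta,A\ge1$. A mismatch is *admissible* if it has at most $2\eta$ nonzero entries and $\|b\|_\infty\le A$. The first condition holds when at most $\eta$ lines are anomalous.

**Definition 1 (Detection margin).** A *part* of $b$ is its restriction to a nonempty union of connected components of the subgraph induced by $\operatorname{supp}b$. The set $S$ *detects $b$ with margin $\lambda$* if $\|P_Sb'\|\ge\lambda$ for every part $b'$.

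For one anomalous line, the only part is $b$ itself. If $b$ is fixed and $\Sigma=I$, then $\frac12\|P_Sb\|^2$ is the Kullback–Leibler divergence between the anomalous and normal readings at $S$.

## 3 The Quickest Localization Problem

A strategy starts at $o$ and measures one bus at a time, possibly using randomization. It stops after $\tau$ readings and returns a decision $\delta$. Given $M$ anomalous events and the normal event $0$, the minimax form of the problem in [1] is

$$\tau^*=\inf\ \max_{0\le k\le M}\mathbb E_k\{\tau\}\quad\text{subject to}\quad \mathbb P_k(\delta\ne k)\le\beta\ \text{ for all }k. \tag{4}$$

Our strategy returns $\operatorname{supp}b$, the set of buses whose power balance is violated. This identifies a single anomalous line. More generally, it identifies the event within any list of events that have distinct supports.

We compare (4) with a static quantity. For fixed signatures $b_1,\dots,b_M$, let $D(\lambda)$ be the size of a smallest set that detects each of them with margin $\lambda$, or $\infty$ if there is none. Such a set need not distinguish any two anomalies.

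## 4 Decision Rules

### 4.1 Bus Selection Rule

#### 4.1.1 Analysis

Fix a set $S\ni o$ and write $\phi_a=\phi_a^S$. For $v\notin S$, let $F_v$ be the function that vanishes on $S$ and satisfies $\mathcal LF_v=e_v$ outside $S$. For $v\in S$, put $F_v=0$. Set

$$p=\max\{d,\lceil\log_2 8N\rceil\},\qquad z=2p+3 .$$

A *probe* is a set $Z$ of at most $z$ buses. Let $U_Z$ be the span of the vectors $F_v$ for $v\in Z$ and $\phi_a$ for $a\in (Z\cap S)\setminus\{o\}$. Let $Q_Z$ be the orthogonal projection onto $U_Z$.

The space $U_Z$ has dimension at most $z$, and its vectors are harmonic off $S\cup Z$. Hence $Q_Zy$ is known once $S$ and $Z$ have been measured. Also $e_v\in U_{\mathcal N[v]}$, by (9) below with $j=0$.

For a real function $\Lambda$ on $\mathbb R^{N-1}$, define its nonlinearity on a probe by

$$\varepsilon_Z(\Lambda)=\inf_{u}\ \sup_{0\ne f\in U_Z}\frac{|\Lambda(f)-\langle f,u\rangle|}{\|f\|},$$

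with value $0$ if $U_Z=\{0\}$. A vector $h$ that is harmonic off $S$ can be expanded both in the $e_v$ and in the $\phi_a$. A linear $\Lambda$ gives the two expansions the same value. The next theorem says that any disagreement between them must show up on probes.

**Theorem 1.** *Let $h$ be harmonic off $S$, with $h(o)=0$, and let $W=C\sqrt{dN}\log^{3/2}N$. There are weights $w(Z)>0$ on polynomially many probes, with $\sum_Zw(Z)\le W\|h\|$, such that*

$$\Big|\sum_{v}h(v)\Lambda(e_v)-\sum_{a\in S\setminus\{o\}}h(a)\Lambda(\phi_a)\Big|\le\sum_Zw(Z)\,\varepsilon_Z(\Lambda) \tag{5}$$

*for every $\Lambda$ that satisfies $\Lambda(tf)=t\Lambda(f)$ for all $t\ge0$. The weights can be computed with an expected polynomial number of arithmetic operations.*

*Proof.* The proof is given in Appendix A. ∎

#### 4.1.2 Implementation

The *candidates* are the admissible integer vectors. They form a set $\mathcal C_0$ of size $G\le(N(2A+1))^{2\eta}$. Define the tolerance

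$$K=\sqrt z+\sqrt{2\eta}+\sqrt{2\ln\frac{2\left((N+1)^z+G^2\right)}{\beta}} . \tag{6}$$

The strategy maintains a set $\mathcal C\subseteq\mathcal C_0$, and we use three terms.

- A candidate $u$ *passes* the probe $Z$ if $\|Q_Z(y-u)\|\le K$.
- The probe *succeeds* if at most half of $\mathcal C$ pass it.
- A *center* of $Z$ is a candidate $u_Z\in\mathcal C$ such that $\|Q_Z(u-u_Z)\|\le2K$ for more than half of the $u\in\mathcal C$.

Centers can be found without taking readings. A probe with no center always succeeds, because any two candidates that pass it have projections within $2K$ of each other.

> **Algorithm 1: Localization from a detecting set $S$**
>
> 1. Measure $S$. Let $\tilde b$ minimize $\|P_S(y-u)\|$ over $u\in\mathcal C_0$. If $\|P_S\tilde b\|\le2K$, stop with $\hat b=0$.
> 2. Let $\mathcal C$ be the set of candidates that pass all the probes $\{a\}$, $a\in S$.
> 3. Let $\hat b$ be the coordinatewise lower median of $\mathcal C$, and put $h=P_S(\tilde b-\hat b)$.
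> 4. If $\|h\|\le\lambda/4$, measure the probes $\mathcal N[v]$ for $v\in\mathcal N[\operatorname{supp}\hat b]$. If none succeeds, stop with $\hat b$.
> 5. If $\|h\|>\lambda/4$, compute the weights of Theorem 1 for $h$. If a weighted probe has no center, measure it. Otherwise measure probes drawn independently in proportion to $w$ until one succeeds.
> 6. At the first success, keep only the candidates that passed that probe, and return to step 3.

### 4.2 Stopping Time and Decision Rule

The decision is $\delta=\{v:|\hat b_v|>2K\}$. The algorithm aborts if $\mathcal C$ becomes empty, or if it needs more than $B$ random draws of probes in total, where

$$q=\min\Big\{1,\frac{\lambda}{32KW}\Big\},\qquad B=\Big\lceil\frac8q\log_2\frac{2G}{\beta}\Big\rceil .$$

Let $\Gamma=d+\eta\ln(NA)+\ln(1/\beta)$.

**Theorem 2.** *For every grid, every $S\ni o$, every $\beta\in(0,1)$ and every $\lambda\ge56K\sqrt\eta$, Algorithm 1 takes*

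$$\tau\le|S|+C\,\Gamma^5\Big(1+\frac{\sqrt N}{\lambda}\Big) \tag{7}$$

*readings. Outside an event of probability at most $\beta$, it does not abort and the following statements hold whenever $b$ is admissible.*

1. *$\|P_S(b-\hat b)\|\le\lambda/2$, and $|\hat b_v-b_v|\le2K$ for all $v\in\mathcal N[\operatorname{supp}\hat b]$.*
2. *If $b=0$, then $\delta=\emptyset$ and $\tau=|S|$.*
3. *If $S$ detects $b$ with margin $\lambda$ and every nonzero entry of $b$ exceeds $4K$ in magnitude, then $\delta=\operatorname{supp}b$.*

*Proof.* The proof is given in Appendix B. ∎

For one anomalous line, the condition on the entries follows from the margin, since $\lambda\le\|b\|\le\sqrt2\,|s_{av}|$. For bounded $d$ and $\eta$ and polynomial $A$, we have $K=O(\log N+\sqrt{\log(1/\beta)})$.

The next theorem shows that no adaptive strategy can avoid paying for a static detecting set.

**Theorem 3.** *Consider $M$ admissible single-line events on distinct lines, with fixed signatures, $\eta=1$ and $\Sigma=I$. If $\beta+M\beta^{1/4}<1$, then for every $\lambda\ge56K$,*

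$$\big(1-\beta-M\beta^{1/4}\big)\,D\Big(\sqrt{\tfrac12\ln(1/\beta)}\Big)\ \le\ \tau^*\ \le\ D(\lambda)+C\,\Gamma^5\Big(1+\frac{\sqrt N}{\lambda}\Big). \tag{8}$$

*Proof.* The proof is given in Appendix C. ∎

The two sides of (8) use different margins. Take $\lambda=56K$, with $d$ bounded and $A$ polynomial. The ratio of the margins is then $O(\log N)$, and it is constant once $\log(1/\beta)\ge\log^2N$.

## 5 Case Study: Single-Line Events

### 5.1 Gain over Static Bus Selection

Take a ring on the buses $0,\dots,N-1$ with unit reactances and $o=0$. The fixed signatures are $b_i=\mu(e_{i+1}-e_i)$, with indices modulo $N$.

For $i\ne o$ we have $b_i-b_{i-1}=-\mu He_i$. These two events therefore produce the same readings everywhere except at bus $i$. A fixed set of buses that gives error below $1/2$ under every event must contain all $N$ buses, however large $\mu$ is.

Now let $h(v)=(N-v)/(N-1)$ for $v\ge1$, and $h(0)=0$. This vector is harmonic off $S=\{0,1\}$. It has norm at most $\sqrt N$ and changes by at least $1/N$ across each line. So $S$ detects every event with margin $\mu N^{-3/2}$. For $\mu=N^2$, $\beta=1/N$ and large $N$, Theorem 2 localizes the event with $O(\log^5N)$ readings.

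### 5.2 Trade-off Between Margin and Delay

The additive term in (7) is needed when two well-meshed areas are joined by many weak tie lines. Losing a tie line shifts one area against the other. The shift is visible everywhere, but it is nearly the same for every tie line.

**Theorem 4.** *There is a constant $c_0>0$ with the following property. Let $N$ be a sufficiently large multiple of four, let $1\le\lambda\le\sqrt N$, and let $\Sigma=I$. Then there is a grid with $d=4$ and a list of $N/2$ single-line outages such that:*

1. *A fixed set of two buses detects each outage with margin $\lambda$, with probability $1-o(1)$.*
2. *Consider any strategy that identifies each outage with probability at least $3/4$. Under some outage, with probability at least $1/3$, it takes at least $c_0\sqrt N/(\lambda\log N)$ readings.*

*This holds in both the physical and the fixed-signature model, with mismatches of size $O(N)$ with probability $1-o(1)$.*

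*Proof.* The proof is given in Appendix D. ∎

### 5.3 Scalability and Complexity

For weak anomalies, the detection term dominates. Suppose that all $L$ lines are possible events, with fixed signatures and $|s_{av}|\le\mu$. The unweighted Laplacian has norm at most $2d$, so $\sum_k\|P_Sb_k\|^2\le2d\mu^2|S|$. Hence $D(\lambda)\ge L\lambda^2/(2d\mu^2)$. If $\Gamma$ is polylogarithmic and $\mu\le N^{1/4-\epsilon}$ for a fixed $\epsilon>0$, the upper bound in (8) is therefore $(1+o(1))D(\lambda)$.

Theorem 2 uses only the sparsity of $b$, so it also covers an injection anomaly $b=\pm\mu e_v$, such as a lost generator. The vector equal to one off $o$ is harmonic off $\mathcal N[o]$, so $\mathcal N[o]$ detects every such event with margin $\mu/\sqrt N$. For a given $\mu\ge56K\sqrt N$, the bus is thus found on every grid with $O(\Gamma^5(1+N/\mu))$ readings.

The expected running time of Algorithm 1 is polynomial in $(NA)^\eta$ and $\log(1/\beta)$. The constants and logarithmic factors have not been optimized. The bounds describe scaling and do not predict savings on small test systems.

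## 6 Conclusion

In the DC model with Gaussian injection noise and exact readings, consider a sparse anomaly that is detected with a sufficiently large margin $\lambda$. On bounded-degree grids, the worst-case additional cost of localizing it is $1+\sqrt N/\lambda$, up to polylogarithmic factors. The upper bound does not depend on the reactances. What remains is the static problem of choosing a small detecting set, which this paper does not solve. Meter noise and the AC model are also left open.

## Appendix A: Proof of Theorem 1

### A.1 Two lemmas on stars

A *star* centered at $a$ is a nonnegative function $\omega$ on the buses. Its *leaves* are the $v\ne a$ with $\omega(v)>0$. The value $\omega(a)$ has no effect on the quantities defined below. For an orthogonal projection $\Pi$, put $\Pi^\perp=I-\Pi$ and

$$f(\omega)=\sum_v\omega(v)(F_a-F_v),\qquad r(\omega,\Pi)=\sum_v\omega(v)\,\|\Pi^\perp(F_a-F_v)\| .$$

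We call $r$ the *residual*. Let $\xi$ be a standard Gaussian vector. Let $\rho(\omega)$ be the smallest $\rho\ge0$ such that

$$\mathbb P\Big(\sum_v\omega(v)\,|\langle\xi,F_a-F_v\rangle|\le\rho\Big)\ge\frac1{2N}.$$

**Lemma 1.** *With probability at least $1/2$, a polynomial-time procedure finds a set $Z\ni a$ of at most $p+1$ buses such that the projection $\Pi$ onto $\operatorname{span}\{F_v:v\in Z\}$ has $r(\omega,\Pi)\le18\rho(\omega)$.*

*Proof.* Write $u_v=F_a-F_v$ and $\rho=\rho(\omega)$. At step $t=1,\dots,p$, let $\ell_t(v)$ be the distance from $u_v$ to the span of $u_{v_1},\dots,u_{v_{t-1}}$. Put $r_t=\sum_v\omega(v)\ell_t(v)$. Stop if $r_t=0$, and otherwise draw $v_t$ with probabilities $\omega(v)\ell_t(v)/r_t$. Let $Z$ consist of $a$ and the drawn buses.

Let $\Omega$ be the event that $r_t>18\rho$ for all $t\le p$. It suffices to show that $\mathbb P(\Omega)<1/2$, so suppose otherwise. Take $\xi$ independent of the draws. Set $X_t=\langle\xi,u_{v_t}\rangle/\ell_t(v_t)$ while $r_t>18\rho$, and $X_t=0$ afterwards.

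Fix $\xi$ with $\sum_v\omega(v)|\langle\xi,u_v\rangle|\le\rho$. Then $\mathbb E|X_t|\le1/18$. By Markov's inequality, $\|X\|_1\le2p/9$ with probability at least $3/4$. Averaging over $\xi$ gives

$$\mathbb P\big(\Omega,\ \|X\|_1\le2p/9\big)\ge\frac14\cdot\frac1{2N}.$$

Now fix the draws in $\Omega$ instead. The vectors $u_{v_t}/\ell_t(v_t)$ have Gram determinant one, so $X$ has density at most $(2\pi)^{-p/2}$. The $\ell_1$ ball of radius $2p/9$ has volume $(4p/9)^p/p!\le(4e/9)^p$. The same probability is therefore at most $(4e/(9\sqrt{2\pi}))^p<2^{-p}\le1/(8N)$, a contradiction. ∎

**Lemma 2.** *Take at most $N$ vertices, each with a vector $F_a$ and a star $\omega_a$ centered at it and supported on these vertices. Suppose that the family is balanced, meaning $\sum_v\omega_a(v)=\sum_v\omega_v(a)$ for all $a$. Then*

$$\sum_a\rho(\omega_a)\le\kappa\sum_a\|f(\omega_a)\|,\qquad\kappa=\sqrt{2\ln 2N}.$$

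*Proof.* A balanced digraph is a disjoint union of strongly connected ones, so assume it is strongly connected. Let $(\mathcal Dg)(a)=\sum_v\omega_a(v)(g(a)-g(v))$. By the maximum principle, the kernel of $\mathcal D$ consists of the constants. By balance, its range is then the set of all vectors with zero sum. If the lemma fails, there is thus a function $g$ with

$$(\mathcal Dg)(a)<\rho(\omega_a)-\kappa\|f(\omega_a)\|\qquad\text{for all }a.$$

Let $\Psi(v)=g(v)+\langle\xi,F_v\rangle$. At a maximizer $a$ of $\Psi$,

$$\sum_v\omega_a(v)\,|\Psi(a)-\Psi(v)|=(\mathcal Dg)(a)+\langle\xi,f(\omega_a)\rangle .$$

So for every $\xi$, some vertex $a$ satisfies

$$\langle\xi,f(\omega_a)\rangle>\kappa\|f(\omega_a)\|\qquad\text{or}\qquad\sum_v\omega_a(v)\,|\Psi(a)-\Psi(v)|<\rho(\omega_a).$$

For fixed $a$, the first event has probability at most $\frac12e^{-\kappa^2/2}=1/(4N)$. Anderson's inequality [18] states that shifting a centered Gaussian vector cannot increase the probability that it lies in a symmetric convex set. The second event is therefore no more likely than it would be with $g=0$, so it has probability at most $1/(2N)$. A union bound over $a$ gives $1\le3/4$, a contradiction. ∎

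### A.2 A hierarchy of Kron reductions

We construct sets $\mathcal B=V_0\supset V_1\supset\dots\supset V_J=S$. Write $n_j=|V_j\setminus S|$. Let $c^j$ and $\phi^j$ refer to $V_j$, and put $c^j_v=\sum_ac^j_{av}$.

Order the buses once by decreasing $|h|$, and let $T_j$ consist of the first $\lfloor n_j/(2d+2)\rfloor$ of them. The set $Y=V_j\setminus(S\cup\mathcal N[T_j])$ has at least $n_j/2$ elements.

Sample each $v\in Y$ independently with probability $1/4$. Discard each sampled $v$ that has more than half of its weight $c^j_v$ on sampled buses, and call the remaining set $E$. By Markov's inequality, $\mathbb E|E|\ge|Y|/8$. An expected constant number of trials therefore gives $|E|\ge|Y|/16$.

Put $V_{j+1}=V_j\setminus E$. Then $J=O(\log N)$. The sets $T_j$ decrease, so $\mathcal N[T_j]\subseteq V_{j+1}$ by induction.

Let $\omega^j_a=c^j_{a\,\cdot}$ be the star of $a\in V_j$, and put $f^j_a=f(\omega^j_a)$. For $i\notin S$, the function $\mathcal LF_i$ equals $1$ at $i$, equals $-\phi_a(i)$ at each $a\in S$, and vanishes elsewhere. Since $F_v(i)=F_i(v)$, applying (2) to $F_i$ gives

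$$f^j_a=\phi^j_a\quad(a\notin S),\qquad f^j_a=\phi^j_a-\phi_a\quad(a\in S). \tag{9}$$

For $a\in S$ we have $0\le\phi_a^j\le\phi_a$. By (1) and the Cauchy–Schwarz inequality,

$$\sum_{a\in V_j\setminus S}\|f^j_a\|\le\sqrt{n_jN},\qquad\sum_{a\in V_j}|h(a)|\,\|f^j_a\|\le\|h\|\sqrt{2N}. \tag{10}$$

Fix $j<J$. For $v\in V_j$, let $\pi_v$ be the star centered at $v$ with $\pi_v(i)=\phi^{j+1}_i(v)$ for $i\in V_{j+1}$. It is a probability distribution, and it is a point mass at $v$ unless $v\in E$. For $a\in V_j$, define $\omega'_a=\sum_vc^j_{av}\pi_v$, centered at $a$. Applying (2) to $\phi_i^{j+1}$ shows that, apart from the weight on the center,

$$\omega'_a=\omega_a^{j+1}\quad(a\in V_{j+1}),\qquad\omega'_a=c^j_a\pi_a\quad(a\in E). \tag{11}$$

Moreover,

$$f(\omega_a')=f^j_a+\sum_{v\in E}c^j_{av}f(\pi_v). \tag{12}$$

Take norms in (12) and sum over $a\in E$. Each $v\in E$ has at most half of its weight in $E$, so (10) and (11) give

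$$\sum_{v\in E}c^j_v\,\|f(\pi_v)\|\le2\sqrt{n_jN}. \tag{13}$$

### A.3 Anchors

Each star $\omega_a^j$, and each $\pi_v$ with $v\in E$, receives a set of at most $p+1$ *anchors*. Its projection is the one onto the span of their $F$ vectors.

- A star with at most $d$ leaves is anchored at its center and all its leaves. Its residual is zero.
- Any other star $\omega^j_a$ with $a\in S$ uses the anchors that Lemma 1 gives for the merged star $\sum_{a\in S}\omega^j_a$, centered at $o$. Since $F=0$ on $S$, these residuals add up to at most that of the merged star.
- Every remaining star uses the anchors that Lemma 1 gives for it.

A positive multiple of a star keeps its anchors. By (11), the stars $\omega_a'$ then have anchors too. Write $r(\omega)$ for the resulting residual. We claim that

$$\sum_{a\in V_j}r(\omega^j_a)\le C\sqrt{n_jN\log N},\qquad\sum_{v\in E}c^j_v\,r(\pi_v)\le C\sqrt{n_jN\log N}. \tag{14}$$

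For the first bound, merge $S$ into one vertex with vector $0$. The stars $\omega_a^j$ are balanced by symmetry, and they remain balanced after merging. Since $\sum_af^j_a=0$, the merged star has $\|f\|\le\sqrt{n_jN}$ by (10). Lemmas 1 and 2 now give the bound.

For the second bound, keep $\omega^j_a$ at each $a\in V_{j+1}$. At each $v\in E$, place the star $\bar c_v\pi_v$, where $\bar c_v=\sum_{a\in V_{j+1}}c^j_{av}\ge c_v^j/2$. This family is balanced at $v\in E$ by construction. At $i\in V_{j+1}$, the symmetry of $c^{j+1}$ shows that the incoming weight is

$$\sum_{a\in V_{j+1}}\omega'_a(i)=\sum_{a\in V_{j+1}}\omega'_i(a)=c^j_i,$$

which is also the outgoing weight. Merge $S$ again and apply both lemmas, using (10) and (13). This proves (14).

Anchors satisfying (14) are found in expected polynomial time. Repeat the procedure of Lemma 1, keeping the best result for each star, until (14) holds.

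### A.4 Decomposition into relations

A *relation* is an identity $\sum_it_if_i=0$ whose vectors all lie in $U_Z$ for one probe $Z$. Its *weight* is $\sum_i|t_i|\|f_i\|$, and its *error* is $\sum_it_i\Lambda(f_i)$. The absolute error is at most $\varepsilon_Z(\Lambda)$ times the weight.

We express the difference in (5) as a sum of errors of relations that do not depend on $\Lambda$. We then let $w(Z)$ be the total weight of the relations assigned to $Z$.

For a star centered at $a$, define

$$\Lambda[\omega,\Pi]=\Lambda(\Pi f(\omega))+\sum_v\omega(v)\,\Lambda\big(\Pi^\perp(F_a-F_v)\big).$$

Write $\Lambda[\omega]$ when $\Pi$ is the star's own projection.

*Changing anchors.* Let $\Pi$ be the projection of $\omega$, and let $\Pi'$ be that of another star. Put $u_v=F_a-F_v$. Then $\Lambda[\omega,\Pi]-\Lambda[\omega,\Pi']$ is the sum of the errors of the relations

$$\omega(v)\big[\Pi^\perp u_v-\Pi'^\perp u_v-(\Pi'-\Pi)u_v\big]=0\quad\text{for each }v,$$

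$$\Pi f(\omega)-\Pi'f(\omega)+\sum_v\omega(v)\,(\Pi'-\Pi)u_v=0 .$$

Here $(\Pi'-\Pi)u_v$ is treated as a single vector. Each relation involves two anchor sets and at most one further bus, so it lies in a probe. Their total weight is at most

$$3r(\omega,\Pi)+3r(\omega,\Pi')+2\|f(\omega)\|. \tag{15}$$

*Passing to the next level.* For $a\in V_j$, define

$$\Delta_a=\Lambda[\omega'_a]-\Lambda[\omega^j_a]-\sum_{v\in E}c^j_{av}\Lambda[\pi_v].$$

Let $\Pi'$ be the projection of $\omega'_a$. Change the anchors of all the other stars in $\Delta_a$ to those of $\omega'_a$. What remains is the sum of the errors of the relations

$$c^j_{av}\pi_v(i)\big[\Pi'^\perp(F_a-F_i)-\Pi'^\perp(F_a-F_v)-\Pi'^\perp(F_v-F_i)\big]=0$$

over all $v$ and $i$, and of the relation obtained by applying $\Pi'$ to (12). These also lie in probes.

To bound the weights, use the identity $F_a-F_v=\sum_i\pi_v(i)(F_a-F_i)-f(\pi_v)$ and the triangle inequality:

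$$r(\omega^j_a,\Pi')\le r(\omega'_a)+\sum_{v\in E}c^j_{av}\|f(\pi_v)\|,\qquad\sum_{v\in E}c^j_{av}\,r(\pi_v,\Pi')\le r(\omega'_a)+r(\omega^j_a,\Pi').$$

Together with (15), this shows that $\Delta_a$ is a sum of errors of relations with total weight at most

$$C\Big(\|f^j_a\|+r(\omega^j_a)+r(\omega'_a)+\sum_{v\in E}c^j_{av}\big(r(\pi_v)+\|f(\pi_v)\|\big)\Big). \tag{16}$$

*Summing over levels.* Put $\Phi_j=\sum_{a\in V_j}h(a)\Lambda[\omega^j_a]$. For $v\in E$, (2) gives $\sum_ah(a)c^j_{av}=h(v)c^j_v$. By (11) and homogeneity, $\Lambda[\omega_v']=c_v^j\Lambda[\pi_v]$. All the terms $\Lambda[\pi_v]$ therefore cancel, and

$$\sum_{a\in V_j}h(a)\Delta_a=\Phi_{j+1}-\Phi_j .$$

If $a\in T_j$, then $\mathcal N[a]\subseteq V_{j+1}$. Its star is the original one at both levels and has no leaf in $E$. Thus $\Delta_a=0$, and no relation is needed.

If $a\notin T_j$, then $|h(a)|\le\|h\|\sqrt{(2d+2)/n_j}$. Multiply (16) by $|h(a)|$ and sum over these buses. Bound the first term by (10). Bound the others by (11), (13) and (14), the last at levels $j$ and $j+1$. The total weight at level $j$ is at most

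$$C\|h\|\sqrt N+C\|h\|\sqrt{d/n_j}\,\sqrt{n_jN\log N}\le C\|h\|\sqrt{dN\log N}.$$

Finally, $\Phi_J=0$ because $F$ vanishes on $S$. At level zero every residual vanishes, so $\Phi_0=\sum_ah(a)\Lambda(f^0_a)$. By (9), the difference in (5) equals $\Phi_0$ plus the errors of the relations

$$h(a)\,[e_a-\phi_a-f_a^0]=0,\qquad a\in S\setminus\{o\}.$$

These lie in the probes $\mathcal N[a]$. Their total weight is at most $3\sum_a|h(a)|\|\phi_a\|\le3\|h\|\sqrt N$. Summing over the $O(\log N)$ levels proves the theorem. ∎

## Appendix B: Proof of Theorem 2

*Number of readings.* Each success at least halves $\mathcal C$, so step 3 is executed at most $\log_2G+1$ times. If $\hat b_v\ne0$, then at least half of the members of $\mathcal C$ are nonzero at $v$. Hence $|\operatorname{supp}\hat b|\le4\eta$, and

$$\tau\le|S|+z\big[B+4\eta(d+1)(\log_2G+1)\big].$$

The quantities $z$, $K$ and $\log(2G/\beta)$ are $O(\Gamma)$, and $W=O(\Gamma^2\sqrt N)$. This gives (7).

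*The noise event.* For a fixed projection $P$ of rank at most $z$, Gaussian concentration gives $\mathbb P(\|Pn\|>\sqrt z+t)\le e^{-t^2/2}$. Apply this to every $Q_Z$, and to the projections onto the lines spanned by $P_S(u-u')$ for $u,u'\in\mathcal C_0$. There are at most $(N+1)^z+G^2$ of them. By (6), with probability at least $1-\beta/2$ they all satisfy $\|Pn\|\le K-\sqrt{2\eta}$.

Fix such an $n$, and suppose that $b$ is admissible. Let $b^*\in\mathcal C_0$ be the rounding of $b$ to integers. Then $\|b-b^*\|\le\sqrt{2\eta}$, so all these projections satisfy $\|P(y-b^*)\|\le K$. In particular, $b^*$ passes every probe and always remains in $\mathcal C$.

The minimality of $\tilde b$ gives $\|P_S(\tilde b-b^*)\|^2\le2\langle P_S(\tilde b-b^*),y-b^*\rangle$. Hence

$$\|P_S(\tilde b-b^*)\|\le2K. \tag{17}$$

*A random probe succeeds with probability at least $q$.* Suppose that $\|h\|>\lambda/4$ and that every weighted probe has a center. Let $m(f)$ be the lower median of $\langle f,u\rangle$ over $u\in\mathcal C$. For the analysis only, let $\Lambda(f)$ be the point closest to $\langle f,b^*\rangle$ in the interval

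$$\big[\,m(f)-2K\|f\|,\ m(f)+2K\|f\|\,\big].$$

This function is positively homogeneous, and it has four further properties.

(a) If $Z$ has a center $u_Z$, then $|m(f)-\langle f,u_Z\rangle|\le2K\|f\|$ on $U_Z$. So $\varepsilon_Z(\Lambda)\le4K$.

(b) If $Z$ does not succeed, more than half of the $u\in\mathcal C$ satisfy $\|Q_Z(u-b^*)\|\le2K$. Then $\Lambda(f)=\langle f,b^*\rangle$ on $U_Z$, so $\varepsilon_Z(\Lambda)=0$.

(c) By step 2, property (b) applies to each probe $\{a\}$ with $a\in S$. So $\sum_{a\in S\setminus\{o\}}h(a)\Lambda(\phi_a)=\langle h,b^*\rangle$.

(d) We have $|\Lambda(e_v)-\hat b_v|\le2K$ for all $v$. The difference vanishes outside $\operatorname{supp}b^*\cup\operatorname{supp}\hat b$, which has at most $6\eta$ elements.

By (17), $\langle h,b^*-\hat b\rangle\ge\|h\|^2-2K\|h\|$. Theorem 1 now gives

$$4K\sum_{Z\text{ succeeds}}w(Z)\ \ge\ \|h\|\big(\|h\|-2K-2K\sqrt{6\eta}\big)\ \ge\ \tfrac12\|h\|^2,$$

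where the last step uses $\|h\|>14K\sqrt\eta$. The total weight is at most $W\|h\|$. Each draw therefore succeeds with conditional probability at least $\|h\|/(8KW)\ge q$.

There are at most $\log_2G<Bq/2$ successes in total. By the Chernoff bound, the budget $B$ is exhausted with probability at most $e^{-Bq/8}\le\beta/2$.

*Correctness.* If the algorithm stops in step 1, then (17) gives $\|P_Sb\|\le5K\le\lambda/2$, so statement 1 holds. If $b=0$, then (17) forces this stop, which proves statement 2.

If it stops in step 4, then $\|P_S(b-\hat b)\|\le K+2K+\lambda/4\le\lambda/2$. Let $v\in\mathcal N[\operatorname{supp}\hat b]$. Since $e_v\in U_{\mathcal N[v]}$ and that probe did not succeed, more than half of the $u\in\mathcal C$ satisfy $|u_v-y_v|\le K$. Hence $|\hat b_v-y_v|\le K$, and $|\hat b_v-b_v|\le2K$. This proves statement 1.

Now assume the hypotheses of statement 3. By statement 1, every bus of $\operatorname{supp}b$ that lies in $\mathcal N[\operatorname{supp}\hat b]$ has $|\hat b_v|>2K$. So $\operatorname{supp}b\setminus\operatorname{supp}\hat b$ is a union of components of $\operatorname{supp}b$. If it were nonempty, the corresponding part $b'$ would satisfy

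$$\|P_Sb'\|\le\|P_S(b-\hat b)\|+2K\sqrt{4\eta}<\lambda,$$

contrary to the margin. Thus $\operatorname{supp}b\subseteq\delta$. Outside $\operatorname{supp}b$, statement 1 gives $|\hat b_v|\le2K$. Hence $\delta=\operatorname{supp}b$. ∎

## Appendix C: Proof of Theorem 3

The upper bound is Theorem 2 applied to a smallest detecting set. The lower bound uses a standard change of measure.

Fix a strategy, and let $Z$ be the set it has measured when it stops. Let $\mathbb P_b$ be the law of its transcript, including its internal randomness, when $y$ is Gaussian with mean $b$ and covariance $I$. The selection rules do not depend on $b$, so the density of $\mathbb P_b$ relative to $\mathbb P_0$ is

$$\ell_b=\exp\big(\langle P_Zb,y\rangle-\tfrac12\|P_Zb\|^2\big).$$

It follows that $\ell_b^2/\ell_{b'}=\ell_{2b-b'}\exp\|P_Z(b-b')\|^2$. Let $\mathcal A$ be any event of the transcript on which $\|P_Z(b-b')\|\le t$. The Cauchy–Schwarz inequality gives

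$$\mathbb P_b(\mathcal A)^2\le e^{t^2}\,\mathbb P_{b'}(\mathcal A). \tag{18}$$

Take $t^2=\frac12\ln(1/\beta)$ and $\mathcal A_k=\{\delta=0,\ \|P_Zb_k\|<t\}$. The error constraint gives $\mathbb P_{b_k}(\mathcal A_k)\le\beta$, so $\mathbb P_0(\mathcal A_k)\le\beta^{1/4}$ by (18).

Under the normal event, with probability at least $1-\beta-M\beta^{1/4}$, the decision is $0$ and no $\mathcal A_k$ occurs. In that case $Z$ detects every event with margin $t$, so $\tau\ge D(t)$. ∎

## Appendix D: Proof of Theorem 4

*The grid.* Let $m=N/2$. Take a $3$-regular graph $X$ on $m$ vertices whose Laplacian $L_X$ has spectral gap at least an absolute constant $\gamma>0$. Such graphs exist for all large even $m$ [19]. Take a second copy $X'$, and give both copies unit weights. Join each $i\in X$ to its copy $i'$ by a tie line of weight $\epsilon=m^{-2}$. Choose $o\in X$.

Let $\mathbf 1_i$ be the indicator of $i$, and define functions on $X$ by

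$$g_i=(L_X+2\epsilon I)^{-1}\mathbf 1_i=\frac m2+r_i,\qquad r_i=\int_0^\infty e^{-2\epsilon t}\Big(e^{-tL_X}\mathbf 1_i-\frac1m\Big)dt .$$

The integrand has $\ell_1$ norm at most $\min\{2,\sqrt m\,e^{-\gamma t}\}$. Hence

$$\|r_i\|_1\le C\log m,\qquad r_i(v)=r_v(i),\qquad\sum_ir_i=0. \tag{19}$$

Put $a_i=e_{i'}-e_i$. Up to an additive constant, $H^{-1}a_i$ equals $-g_i$ on $X$ and $g_i$ on $X'$. We first use the fixed signatures $b_i=\mu a_i$ with $\mu=2\lambda\sqrt N$.

*Detection.* The vector $h=H^{-1}a_o$ is harmonic off $S=\{o,o'\}$. By (19), $\|h\|_\infty\le m+O(\log m)$ and $\langle h,a_i\rangle=m+O(\log m)$. Therefore $\|P_Sa_i\|\ge(1-o(1))/\sqrt N$, and $\|P_Sb_i\|\ge(2-o(1))\lambda$.

*Localization.* Let $\bar b$ be the average of the $b_i$. Up to a constant, the angles produced by $b_i-\bar b$ are $-\mu r_i$ on $X$ and $\mu r_i$ on $X'$.

Given $Z\ni o$, set this function to zero outside $Z$ and take its Laplacian. The resulting injection vector produces the same readings on $Z$ as $b_i-\bar b$, so the two have the same projection under $P_Z$. Since $\|\mathcal L\|\le8$,

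$$\|P_Z(b_i-\bar b)\|\le8\mu\sum_{v\in Z}|r_i(v)|,$$

where $r_i(v')=r_i(v)$. Averaging over $i$ and using (19),

$$\frac1m\sum_i\|P_Z(b_i-\bar b)\|\le\frac{C\mu|Z|\log m}{m}. \tag{20}$$

Let $k=\lfloor c_1m/(\mu\log m)\rfloor$ for a small constant $c_1>0$. If $k=0$, the claim follows from $\tau\ge1$. Otherwise let $Z$ consist of the first $\min\{\tau,k\}$ selected buses, and put

$$\mathcal A_i=\{\|P_Z(b_i-\bar b)\|>1\}\cup\{\tau\le k,\ \delta=i\}.$$

By (20) and Markov's inequality, the average of $\mathbb P_{\bar b}(\mathcal A_i)$ over $i$ is at most $Cc_1+1/m$.

For each $i$, halt the strategy after $k$ readings, or just before it measures a bus that would raise the norm in $\mathcal A_i$ above one. The halted transcript determines whether $\mathcal A_i$ occurs, and on it the norm never exceeds one. So (18) gives $\mathbb P_{b_i}(\mathcal A_i)^2\le e\,\mathbb P_{\bar b}(\mathcal A_i)$. By Jensen's inequality, for small $c_1$ and large $m$,

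$$\frac1m\sum_i\mathbb P_{b_i}(\tau\le k,\ \delta=i)\le\frac14 .$$

If the strategy is correct with probability at least $3/4$ under each event, then $\tau>k$ has average probability at least $1/2$. This proves the claim for fixed signatures.

*Physical outages.* Let the nominal injection be $\mu_0=\mu(1-1/m)$ at each bus of $X'$, and $-\mu_0$ at each bus of $X$. Every tie line then carries the flow $\mu_0$. When tie line $i$ opens, (3) gives $y=sa_i+n$ with

$$s=\frac{\mu_0+\langle\epsilon H^{-1}a_i,n\rangle}{1-\epsilon\,a_i^TH^{-1}a_i}.$$

By (19), $\epsilon\,a_i^TH^{-1}a_i=1/m+O(m^{-2}\log m)$ and $\|\epsilon H^{-1}a_i\|=O(m^{-1/2})$. Since $\mu\le2N$, the vector $y$ is Gaussian with mean within $o(1)$ of $b_i$. Its covariance is within $O(m^{-1/2})$ of $I$ in Frobenius norm. Its law is therefore within $o(1)$ of the fixed-signature law in total variation, uniformly in $i$.

Each probability under an outage thus changes by $o(1)$, which leaves $\tau>k$ with average probability at least $1/3$. Also $s=(1+o(1))\mu$ with probability $1-o(1)$, so the detection margin is still at least $\lambda$. ∎
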